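# Polynomial-time adaptation with spatially distributed Gaussian processes, and hardness of the full posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial partitioning is usually seen as a way to save a polynomial factor in Gaussian process computations. We show that for non-log-concave likelihoods it can decide whether polynomial time is possible at all. We construct a prior that places independent rescaled Matérn processes on the cells of a random dyadic partition. Its posterior can be sampled to total variation error $\delta$ in time polynomial in $n$ and $1/\delta$. This holds for every data set with polynomially separated design points whose log-likelihood terms satisfy a one-sided curvature bound and a mild tail condition. No concavity, identifiability or starting point is needed, although the degree of the polynomial is large. Under a $\chi^2$ condition on the model, the same posterior contracts in average Hellinger distance at the rate $n^{-\beta/(2\beta+d)}$, adaptively for $\beta$ up to a bound set by the prior. In contrast, unless NP = RP, the ordinary posterior for a Matérn prior of regularity $\alpha>5/2$ on the unit square cannot be sampled in polynomial time, even approximately. We prove this for Cauchy regression with worst-case data. We also prove it for data generated from the model $Y=\cos f(x)+Z$ on incomplete grids, where the Hölder norm of the truth may grow as an arbitrarily small power of $n$.

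## 1 Introduction

Gaussian processes (GPs) are among the most widely used priors on functions. With a Gaussian likelihood the posterior is explicit and costs $O(n^3)$ operations. Cheaper substitutes include variational approximations [14], banded approximations [9], and local experts fitted to the regions of a spatial partition [7, 10].

Szabó, Hadji and van der Vaart [19] gave frequentist guarantees for the last approach. They place independent GP priors on $m$ regions and glue the local posteriors together. In univariate regression and classification the result attains the optimal rate $\varepsilon_n$ if $m=o(n\varepsilon_n^2/\log n)$, and it adapts to unknown smoothness if $m$ satisfies this bound for the highest smoothness considered. Their general theorems allow likelihoods that are not log-concave, and parameters that are not identifiable. In that generality two basic questions remain. Can the distributed posterior be computed in polynomial time? And is anything essential gained in exchange for its discontinuous sample paths?

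Existing polynomial-time guarantees for non-log-concave GP posteriors rely on local curvature near the true parameter and on a good starting point [2, 13]. Such starting points have been constructed for particular PDE models [23]. On the negative side, local Markov chains can need exponential time from a cold start [3], but this does not exclude other algorithms. Hardness for all algorithms is known, under cryptographic assumptions, for specially constructed non-Gaussian priors [8].

We answer both questions. The starting observation is that the exponent in the prior mass condition also governs the cost of importance sampling, and that spatial distribution divides this exponent by $m$. At the boundary $m\asymp n\varepsilon_n^2/\log n$ of the range in [19], the cost becomes polynomial (Theorem 1).

This choice of $m$ depends on the unknown smoothness, so we next put a prior on the partition. That creates a difficulty. On a cell that is too large for the data, importance sampling can fail completely, and the algorithm does not know which cells these are. We resolve this with a reverse Hölder inequality, which bounds the second moment of the likelihood on a cell by the evidence of its children. The Monte Carlo error is therefore small relative to the total evidence, for all data satisfying the curvature and tail conditions. The resulting posterior is computable in polynomial time and is rate-adaptive without logarithmic loss (Theorem 2).

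We then show that some roughness of the sample paths is necessary. In a two-dimensional model with a cosine link, it is NP-hard to find any sufficiently smooth function that fits the truth at a sufficient polynomial rate (Theorem 3). Draws from the full Matérn posterior with $\alpha>5/2$ are such functions. This gives the two separations in Corollaries 4 and 5.

Several ingredients have precedents.

- The prior is a dyadic version of the treed GP [7]. Summing over trees by recursion comes from context tree weighting and optional Pólya trees [24, 25]. There the integral at a leaf is explicit, whereas ours has dimension up to $n$.
- The cost of importance sampling is studied in [1, 4]. Blocks and trees are used to reduce it in [11, 16].
- The contraction proof sums square roots of prior masses, as in [22].
- The hardness reduction is a grid version of embedding a weighted graph in the line [17]. An optimization version of phase unwrapping is known to be NP-hard [5]. The contrast between smooth and unrestricted outputs parallels that between proper and improper learning [15].

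Section 2 contains the general results, Section 3 the two examples, and Section 4 a discussion. Proofs are in Appendices A and B, and technical lemmas in Appendix C.

We write $C^\beta$ for the Hölder space, in which the derivatives of the largest integer order strictly below $\beta$ are Hölder of the remaining order. The Sobolev space is $H^r$. We often identify $f$ with its vector of values at the design points, and put $|f|^2=\sum_i f(x_i)^2=n\|f\|_n^2$. The symbols $\lesssim$ and $C$ hide constants that do not depend on $n$.

## 2 Computation of spatially distributed posteriors

Let $x_1,\dots,x_n\in[0,1]^d$ be fixed, with $n\ge3$. The observations $Y_i$ are independent, with positive densities $p_{i,f(x_i)}$ relative to measures $\mu_i$. Write $\mathcal L_i(t)=p_{i,t}(Y_i)$. For a region $Q$, let $n_Q$ be its number of design points, and put
$$\mathcal L_Q(f)=\prod_{x_i\in Q}\mathcal L_i(f(x_i)).$$
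As in [19], recovery is measured by
$$d_n(f,g)^2=\frac1n\sum_{i=1}^n\int\big(\sqrt{p_{i,f(x_i)}}-\sqrt{p_{i,g(x_i)}}\big)^2d\mu_i .$$

The first assumption concerns only the observed data, and is used for computation. The second concerns the model.

**Assumption 1.** For a constant $A$ and numbers $\Lambda_i\ge0$:

1. $t\mapsto\log\mathcal L_i(t)+\Lambda_it^2/2$ is convex;
2. $\sum_{x_i\in Q}\Lambda_i\le A(n_Q+\log n)$ for every region $Q$ used by the prior;
3. $\sup_t\mathcal L_i(t)\le n^A\sup_{|t|\le n}\mathcal L_i(t)$.

**Assumption 2.** For a constant $c_0$ and all $i,s,t$, we have $\int p_{i,s}^2/p_{i,t}\,d\mu_i\le e^{c_0(s-t)^2}$.

Part 1 of Assumption 1 holds if $(\log\mathcal L_i)''\ge-\Lambda_i$. It limits the sharpness of the modes, but not their number or location. Both assumptions hold for logistic and probit classification, and for Student-$t$ regression with polynomially bounded responses.

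In this section we charge unit cost for an arithmetic operation, a square root, a comparison, a normal or uniform random number, and an evaluation of $\mathcal L_i$ or of the prior covariance. Sampling a function means sampling its values at the design points. Further values can then be drawn by Gaussian conditioning.

### 2.1 A fixed partition

Let $Q_1,\dots,Q_m$ be a partition with $m\le n$ and $n_{Q_k}\le An/m$. Give the regions independent centred Gaussian priors $\Gamma_k$, with reproducing kernel Hilbert spaces (RKHS) $\mathbb H_k$. The posterior $\Pi(\cdot\mid Y)$ is then the aggregated posterior of [19]. The local concentration functions are
$$\phi^{(k)}_{f_0}(\varepsilon)=\inf_{h:\|h-f_0\|_{\infty,k}\le\varepsilon}\|h\|^2_{\mathbb H_k}-\log\Gamma_k(\|f\|_{\infty,k}<\varepsilon),$$
where $\|\cdot\|_{\infty,k}$ is the supremum norm on $Q_k$.

Consider the following sampler. Machine $k$ draws $N$ independent paths from $\Gamma_k$, and returns one of them with probability proportional to $\mathcal L_{Q_k}$.

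**Theorem 1.** *Suppose that $\varepsilon_n\le1$, $n\varepsilon_n^2\to\infty$ and $\phi^{(k)}_{f_0}(\varepsilon_n)\le(n/m)\varepsilon_n^2$ for every $k$. Under Assumption 2, for a constant $M$,*
$$\mathbb E_0\Pi\big(d_n(f,f_0)>M\varepsilon_n\mid Y\big)\to0 .$$
*Suppose also that Assumption 1 holds with $P_0$-probability tending to one. Then, with $P_0$-probability tending to one, the law of the output is within $\delta\in(0,1)$ of $\Pi(\cdot\mid Y)$ in total variation whenever*
$$N\ge\delta^{-2}n^C\exp\big(C(n/m)\varepsilon_n^2\big).$$

The bound is polynomial for $m\asymp n\varepsilon_n^2/\log n$. For rescaled integrated Brownian motion, the estimates in the proofs of [19] verify the hypothesis up to this order of $m$, with $\varepsilon_n$ a multiple of the minimax rate.

### 2.2 Adaptation

Assume that the design points are at least $n^{-A}$ apart in the maximum norm. They need not be evenly spread.

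Fix an integer $r>d/2$, and put $\alpha=r-d/2\ge1/2$ and $\lambda=\log n$. Let $W$ be the Matérn process with spectral density proportional to $(1+\|\xi\|^2)^{-r}$. With independent standard normal variables $\zeta_l$, define
$$G(x)=W(x)+n^2\sum_{|l|<r}\zeta_lx^l .$$
For a dyadic cube $Q$ of side $\ell_Q$, let $\Gamma_Q$ be the law of $a_QG$ restricted to $Q$, where
$$a_Q^2=\frac{\lambda^{1+2\alpha/d}}{\ell_Q^{2\alpha}\,(n_Q\vee1)} .\tag{1}$$
This scaling gives every cube $O(\log n)$ effective parameters; see Lemma 7.

Starting from $[0,1]^d$, split each cube into its $2^d$ children with probability
$$\varrho_Q=n^{-1}1\{n_Q\ge2\},$$
independently and recursively. On the leaves $Q$ of the resulting tree, draw independent functions from $\Gamma_Q$ and glue them together. This defines the prior $\Pi$. Only $O(n\log n)$ cubes can occur.

**The sampler.**

1. For every cube $Q$ that can occur, draw $N$ independent paths from $\Gamma_Q$. Let $\hat z_Q$ be the average of their likelihoods $\mathcal L_Q$.
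2. Working upwards, compute
$$\hat Z_Q=(1-\varrho_Q)\hat z_Q+\varrho_Q\prod_{Q'\text{ child of }Q}\hat Z_{Q'} .\tag{2}$$
3. Working downwards from the root, stop at $Q$ with probability $(1-\varrho_Q)\hat z_Q/\hat Z_Q$, and otherwise continue in all children. On stopping, choose one of the $N$ paths with probability proportional to its likelihood.

In step 1 the cubes can be processed in parallel. In step 2 each cube passes a single number to its parent.

**Theorem 2.** *Consider the design and prior above.*

*(i) There is a constant $C=C(A,d,r)$ with the following property. For every data set satisfying Assumption 1 and every $\delta\in(0,1)$, the sampler with $N=\lceil n^C\delta^{-2}\rceil$ has an output law within $\delta$ of $\Pi(\cdot\mid Y)$ in total variation. It uses $n^{O(1)}\delta^{-2}$ operations. The value of $\hat Z$ at the root is an unbiased estimate of the marginal likelihood, with relative standard deviation at most $\delta$.*

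*(ii) Under Assumption 2, for every $0<\beta\le r$ there is a constant $M$ such that, uniformly in $1\le L\le n$ and $\|f_0\|_{C^\beta}\le L$,*
$$\mathbb E_0\Pi\Big(d_n(f,f_0)>M\,L^{\frac d{2\beta+d}}\,n^{-\frac\beta{2\beta+d}}\;\Big|\;Y\Big)\to0 .$$

Part (i) does not require the data to come from the model. The rate in part (ii) is the minimax rate of standard nonparametric regression. The prior depends on neither $\beta$, $L$ nor the likelihood.

## 3 Examples

We now compare this posterior with the non-distributed one, for $d=2$. Hardness refers to randomized Turing machines that can read the binary digits of the data.

We say that an algorithm *$\eta$-approximates* a posterior if its output $\hat F$ can be coupled with a posterior draw $f$ so that $\|\hat F-f\|_n\le n^{-\eta}$ with probability at least $1/2$. This is much weaker than accuracy in total variation.

In both examples the sampler of Section 2.2 also runs in polynomial time on a Turing machine. Indeed, the matrix square root is Hölder continuous, the log-likelihood has a polynomial Lipschitz constant, and (2) only adds and multiplies positive numbers. Polynomially many digits therefore make the rounding error exponentially small.

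### 3.1 Fringe patterns

Consider the model
$$Y_i=\varphi(f_0(x_i))+Z_i,\qquad \varphi(t)=\omega^{-2}\cos(\omega t),\qquad Z_i\overset{iid}\sim N(0,1).\tag{3}$$
For $\omega=1$ this describes a noisy interferogram with phase $f_0$. Call a design *admissible* if it consists of at least half of the points of a grid $\{0,1/M,\dots,(M-1)/M\}^2$.

We take $\|f_0\|_{C^\beta}\le L$ and consider two regimes:
$$(\omega,L)=(1,n^\kappa)\qquad\text{or}\qquad(\omega,L)=(n^\kappa,1).\tag{4}$$
In the first the model is fixed and the ball grows slowly. In the second the ball is fixed.

In both regimes $\varphi,\varphi',\varphi''$ are bounded by one. Thus Assumption 2 holds with $c_0=1$, and we may take $\Lambda_i=2+|Y_i|$. By Chernoff's inequality and a union bound over the cubes, Assumption 1 holds with probability tending to one. So both parts of Theorem 2 apply.

The next result shows that smooth outputs are hard to obtain by any method, Bayesian or not.

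**Theorem 3.** *Let $\beta\ge2$, $\eta>0$, $b>0$, $1<s\le2$ and*
$$\frac{5b}{2(s-1)}<\gamma\le\frac12 .$$
*The following holds for every sufficiently small rational $\kappa>0$, in either regime (4). Suppose that a polynomial-time algorithm returns, with $P_0$-probability at least $1/3$, a vector within $\|\cdot\|_n$-distance $n^{-\eta}$ of some function $F$ satisfying*
$$\|F\|_{C^s}\le n^b,\qquad\|\varphi(F)-\varphi(f_0)\|_n\le n^{-\gamma}.\tag{5}$$
*If it does so for all large $n$, all admissible designs and all $\|f_0\|_{C^\beta}\le L$, then* NP = RP.

In particular, unless NP = RP, no polynomial-time aggregation rule can smooth the local posteriors into a function satisfying (5). The condition $s>1$ is essential to the argument, because the Lipschitz function $\omega^{-1}\arccos(\cos\omega f_0)$ fits perfectly.

For the non-distributed prior, let $W$ be a Matérn process of regularity $\alpha$, and take $f=W(\tau\,\cdot)$ with an independent scale $\tau>0$. Put $R_n=n^{1/(\alpha+1)}$. We assume that
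$$P(1\le\tau\le2)\ge e^{-CR_n},\qquad\text{and for every }C'\text{ there is a }T\text{ with }P(\tau>T)\le e^{-C'R_n}.\tag{6}$$
This covers $\tau=1$. It also covers the density proportional to $\exp(-R_n\tau^{2\alpha/(\alpha+1)})$, which is the two-dimensional analogue of the hyper-prior in [19] with $m=1$.

**Corollary 4.** *Let $\alpha>5/2$ and $\eta>0$, let $\beta\ge\alpha+1$ be an integer, and assume (6). Take either regime (4), with $\kappa>0$ rational and sufficiently small. In model (3), the non-distributed posterior contracts in $d_n$ at the rate $n^{-\alpha/(2\alpha+2)}$. However, unless* NP = RP, *no polynomial-time algorithm $\eta$-approximates it for all admissible designs and all $\|f_0\|_{C^\beta}\le L$. Here the probability $1/2$ includes the randomness of data generated from $f_0$.*

### 3.2 Cauchy regression

Model (3) is not identifiable. For worst-case data, the same separation occurs in the standard robust regression model
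$$Y_i=f(x_i)+Z_i,\qquad Z_i\text{ i.i.d. standard Cauchy}.\tag{7}$$
Consider all data sets with $|Y_i|\le n$ and design points at least $n^{-3}$ apart. Each satisfies Assumption 1 with $\Lambda_i=2$ and $A=3$.

**Corollary 5.** *In model (7), the posterior of Section 2.2 can be sampled in polynomial time, in the sense of Theorem 2(i), for every such data set. Now let the prior be a single Matérn process of regularity $\alpha>5/2$ and unit scale on $[0,1]^2$, and let $\eta>0$. Unless* NP = RP, *no polynomial-time algorithm $\eta$-approximates its posterior for every such data set.*

## 4 Discussion

Independence between regions removes the requirement that the local modes of the likelihood fit together into one smooth function. The examples show that this requirement can encode an NP-complete problem. Theorem 2 shows that dropping it costs nothing in the standard contraction rate. The distributed posterior should therefore be judged as a procedure in its own right: unless NP = RP, it cannot in general be close to the full posterior.

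The results have limits. The exponent in Theorem 2 is large, and we do not propose the sampler as a practical algorithm. In model (3) the contraction statements concern $\varphi(f_0)$, and do not assert recovery of the phase. The hardness result for data generated from the model uses gaps in the design, together with a growing radius or frequency. Whether such a result holds for a fixed link and a fixed Hölder ball is not settled here.

## Appendix A. Proofs of the general results

Both samplers are analysed with the same bound. Let $\hat\nu$ be a random finite measure with mean $\nu$, and let $\hat Z>0$ and $Z$ be their total masses. For every measurable set $B$,
$$\Big|\mathbb E\frac{\hat\nu(B)}{\hat Z}-\frac{\nu(B)}Z\Big|\le\mathbb E\,\hat\nu(B)\Big|\frac1{\hat Z}-\frac1Z\Big|\le\mathbb E\Big|1-\frac{\hat Z}Z\Big|\le\Big(\frac{\mathbb E\hat Z^2}{Z^2}-1\Big)^{1/2}.\tag{8}$$

We take $\nu$ to be the unnormalized posterior. We obtain $\hat\nu$ by replacing each local Gaussian prior by the empirical measure of its $N$ draws. These empirical measures are independent and unbiased, so $\mathbb E\hat\nu=\nu$. Given the draws, each sampler returns an exact sample from $\hat\nu/\hat Z$. It therefore suffices to bound the relative variance of $\hat Z$.

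### A.1 Proof of Theorem 1

Put $R=(n/m)\varepsilon_n^2$. By (G1) in Appendix C, $\Gamma_k(\|f-f_0\|_{\infty,k}\le2\varepsilon_n)\ge e^{-R}$. The product prior is Gaussian, and gives mass at least $e^{-n\varepsilon_n^2}$ to the set $\{|f-f_0|^2\le4n\varepsilon_n^2\}$. Its covariance matrix $K$ satisfies
$$\det(I+K)^{-1/2}=\mathbb Ee^{-|f|^2/2}\ge e^{-3n\varepsilon_n^2/2}.$$
Parts (b) and (c) of Lemma 9 give the contraction statement.

Now let $K_k$ be the covariance matrix of $\Gamma_k$, and let $\Lambda$ be the diagonal matrix of the $\Lambda_i$ in $Q_k$. Under Assumption 1,
$$\det(I+2\Lambda K_k)^{-1/2}=\int e^{-f^T\Lambda f}d\Gamma_k\ge\exp\Big(-\varepsilon_n^2\sum_{x_i\in Q_k}\Lambda_i-R\Big)\ge e^{-C(R+\log n)}.$$

Let $z_k$ and $z_k'$ be the integrals of $\mathcal L_{Q_k}$ under $N(0,K_k)$ and $N(0,2K_k)$. Fubini's theorem gives $\mathbb E_0[z_k'/\mathcal L_{Q_k}(f_0)]=1$. Inequality (15), applied in $Q_k$, gives $\mathbb E_0[\mathcal L_{Q_k}(f_0)/z_k]\le e^{CR}$. By Markov's inequality, with probability at least $1-2/n$ we have $z_k'/z_k\le n^4e^{CR}$ for all $k$. Lemma 6 then yields
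$$V:=\max_k z_k^{-2}\int\mathcal L_{Q_k}^2\,d\Gamma_k\le n^Ce^{CR}.$$
Since $\mathbb E\hat Z^2/Z^2\le(1+V/N)^m$, the result follows from (8). ∎

### A.2 Proof of Theorem 2(i)

Let $z_Q=\int\mathcal L_Q\,d\Gamma_Q$, and define $Z_Q$ by (2) without hats. At the root, $Z_Q$ is the marginal likelihood. The main step is to show that every cube satisfies
$$\int\mathcal L_Q^2\,d\Gamma_Q\le VZ_Q^2,\qquad V=n^{C}.\tag{9}$$
Note that the right side involves $Z_Q$, which can be far larger than $z_Q$. For $n_Q=0$ the bound is trivial.

*Cubes with $n_Q\ge2$.* Let $K_Q$ be the covariance matrix of $\Gamma_Q$. Let $K'$ be the block diagonal matrix with blocks $K_{Q'}$, where $Q'$ runs over the children containing design points. Put $w_{Q'}=n_{Q'}/n_Q$. These weights sum to one, and (1) gives
$$a_{Q'}^2=2^{2\alpha}a_Q^2/w_{Q'}\ge2a_Q^2/w_{Q'}.$$
For a vector $c$, put $\xi_{Q'}=\sum_{x_i\in Q'}c_iG(x_i)$. By the Cauchy–Schwarz inequality,
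$$2c^TK_Qc=2a_Q^2\,\mathbb E\Big(\sum_{Q'}\xi_{Q'}\Big)^2\le2a_Q^2\sum_{Q'}\frac{\mathbb E\xi_{Q'}^2}{w_{Q'}}\le c^TK'c .$$
So $2K_Q\preceq K'$, and Lemmas 6 and 7 give
$$\int\mathcal L_Q^2\,d\Gamma_Q\le\prod_{Q'}\det(I+\Lambda K_{Q'})\,z_{Q'}^2\le n^C\prod_{Q'}z_{Q'}^2 .$$
Since $Z_Q\ge n^{-1}\prod_{Q'}(z_{Q'}/2)$, this proves (9).

*Cubes with one design point $x_i$.* Here $f(x_i)$ is distributed as $U\sim N(0,v)$, with $n^2\le v\le n^C$. For $|t|\le n$, a shift of $U$ followed by symmetrization gives
$$z_Q=e^{-t^2/2v}\,\mathbb E\big[\mathcal L_i(t+U)e^{-tU/v}\big]\ge e^{-1/2}\,\mathbb E\sqrt{\mathcal L_i(t+U)\mathcal L_i(t-U)}\ge\frac{e^{-1/2}\mathcal L_i(t)}{\sqrt{1+\Lambda_iv}} .$$
The last step uses part 1 of Assumption 1. By parts 2 and 3, $\sup_t\mathcal L_i(t)\le n^Cz_Q$. This proves (9), because $Z_Q=z_Q$.

*Accumulation of the errors.* Put $v_Q=\mathbb E\hat Z_Q^2/Z_Q^2\ge1$. The variable $\hat z_Q$ and the variables $\hat Z_{Q'}$ in (2) are mutually independent. By (9),
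$$v_Q-1\le\frac VN+\prod_{Q'}v_{Q'}-1,\qquad\text{so}\qquad v_Q\le\Big(1+\frac VN\Big)\prod_{Q'}v_{Q'},$$
with an empty product if $n_Q\le1$. At the root, $v_Q\le\exp(CVn\log n/N)$. This is at most $1+\delta^2$ for the stated $N$, once the constant in the theorem is large enough. Now apply (8).

Each cube needs one matrix factorization and $N$ matrix–vector products, which gives the operation count. ∎

### A.3 Proof of Theorem 2(ii)

Put $R_0=(nL^2)^{d/(2\beta+d)}$ and $\sigma_Q=\ell_Q\lambda^{-1/d}$. Grow a tree $T_0$ by splitting $Q$ exactly when
$$n_Q\ge2\qquad\text{and}\qquad n_QL^2\sigma_Q^{2\beta}>\lambda .$$
The cubes of one level share $n$ design points. Hence the number $t_0$ of splits satisfies
$$t_0\le\sum_{j\ge0}\min\big(2^{jd},\;nL^2\lambda^{-1-2\beta/d}2^{-2j\beta}\big)\lesssim R_0/\lambda .$$
The tree has at most $2^dt_0+1$ leaves, and its prior probability is at least $e^{-CR_0}$.

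Given a tree $T$ with $t$ splits, the prior is Gaussian with a block diagonal covariance $K_T$. By Lemma 7,
$$D_T:=\log\det(I+K_T)\lesssim(t+1)\lambda .\tag{10}$$

Apply Lemma 8 on the leaves of $T_0$. This gives a vector $h$ with $|h-f_0|^2\lesssim R_0$ and squared RKHS norm $\lesssim R_0$. Under $N(0,K_T)$ we have $\mathbb Ee^{-|f|^2/2}=e^{-D_T/2}$, and therefore
$$P(|f|^2\le D_T+2)\ge e^{-D_T/2}-e^{-D_T/2-1}\ge e^{-D_T/2}/2 .$$
Together with (G1), this shows that $\Pi(|f-f_0|^2\le R)\ge e^{-R}$ for a suitable multiple $R$ of $R_0$.

A tree with $t$ splits is determined by $2^dt+1$ binary decisions, and has prior probability at most $n^{-t}$. Let $\Pi_2$ be the part of the prior coming from trees with more than $C_2R/\lambda$ splits. For large $C_2$ and $n$, its mass is at most $e^{-(c_0+3)R}$.

The remaining part $\Pi_1$ involves at most $e^{CR}$ trees, each with $D_T\lesssim R$ by (10). By Lemma 9(b), $J(\Pi_1)\le e^{CR}$. Lemma 9(c) completes the proof, since $(R_0/n)^{1/2}$ is the stated rate. ∎

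## Appendix B. Proofs for the examples

### B.1 Proof of Theorem 3

We reduce from monotone not-all-equal 3-satisfiability, which is NP-complete [12, 18]. An instance is a list $i(1),\dots,i(3q)\in\{1,\dots,p\}$. A solution is a vector $\sigma\in\{-1,1\}^p$ with
$$\sigma_{i(3l-2)}+\sigma_{i(3l-1)}+\sigma_{i(3l)}=\pm1,\qquad l=1,\dots,q .$$

**Step 1: integer heights.** For integers $z_{a,j}$, with $0\le a\le3q$ and $0\le j\le p+1$, write
$$H_{a,j}=z_{a,j}-z_{a-1,j},\qquad V_{a,j}=z_{a,j}-z_{a,j-1}.$$
Consider the constraints
$$\begin{aligned}|H_{a,j}|&=1\{i(a)\le j\},&|V_{a,j}|&=2+\#\{a'\le a:i(a')=j\}&&(j\le p),\\|H_{a,p+1}|&=1\{a\equiv2\bmod3\},&|V_{a,p+1}|&=1\{a\not\equiv0\bmod3\}.\end{aligned}\tag{11}$$

Given a solution $\sigma$, put
$$z_{a,j}=2\sum_{i\le j}\sigma_i+\sum_{a'\le a}\sigma_{i(a')}1\{i(a')\le j\}\qquad(j\le p).$$
Put $z_{a,p+1}=z_{3l,p}$, where $3l$ is the multiple of three nearest to $a$. This array satisfies (11).

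Conversely, suppose that $z$ satisfies (11). We use the identity
$$V_{a,j}-V_{a-1,j}=H_{a,j}-H_{a,j-1}.$$
For $1\le j\le p$ the right side has modulus at most two, while $|V_{a,j}|\ge2$. Hence the sign $\sigma_j$ of $V_{a,j}$ does not depend on $a$. The identity then reads $H_{a,j}-H_{a,j-1}=\sigma_j1\{i(a)=j\}$, so $H_{a,p}=\sigma_{i(a)}$.

Since $V_{3l,p+1}=0$ for all $l$, the sum of $H_{a,p}$ over a clause equals the corresponding sum of $H_{a,p+1}$, which is $\pm1$. Thus $\sigma$ solves the instance.

**Step 2: the regression problem.** Let $k>\max(3q,p+1)$ be a power of two, larger than a suitable constant and of the order of $p+q$. Put $u=\lceil\beta\rceil+1$, and let $M$ be the least power of two with $M^\kappa\ge k^{u+2}$.

Take as design the grid points $x$ for which $kx_1$ or $kx_2$ is within $1/4$ of an integer. This design is admissible. Its size $n$ is polynomial in $k$, and $k^{u+2}\le n^\kappa$.

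Let $S$ be the distribution function with density proportional to $(t-1/4)_+^u(3/4-t)_+^u$. The density is symmetric and unimodal, so $S'\ge4\min(S,1-S)$. Put $\psi(t)=S(t+1)-S(t)$. The integer translates of $\psi$ sum to one, and $\psi=1$ on $[-1/4,1/4]$.

Suppose that the instance has a solution. Extend its array by $z_{a,j}=z_{a\wedge3q,\,j\wedge(p+1)}$, and define
$$f_0(x)=\frac{2\pi}\omega\sum_{a,j\ge0}z_{a,j}\,\psi(kx_1-a)\,\psi(kx_2-j).$$
Since $|z_{a,j}|\lesssim k$, we have $\|f_0\|_{C^\beta}\le Ck^{u+1}/\omega\le L$.

If $|kx_2-j|\le1/4$ and $a-1\le kx_1\le a+1/4$, then
$$\cos(\omega f_0(x))=\cos\theta(x),\qquad\theta(x)=2\pi|H_{a,j}|\,S(kx_1-a+1).\tag{12}$$
The same holds on vertical strips, with $V$ in place of $H$. So the law of the data depends only on the absolute values in (11). It can be simulated from the instance, without knowing a solution, in polynomial time and with negligible error in the digits read by the algorithm.

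Run the algorithm on such data. Suppose that its output $\hat F$ is within $n^{-\eta}$ of a function $F$ satisfying (5). We show how to recover a solution.

**Step 3: a good net.** Fix $c$ with $b/(s-1)<c<2\gamma/5$, and let $w\asymp n^{-c}$ be a negative power of two. For small enough $\kappa$ we have $1/M\le w\le1/(4k)$, and the four quantities
$$k^2w,\qquad\omega n^bw^{s-1},\qquad k\omega^4n^{-2\gamma}w^{-5},\qquad k\omega n^{-\eta}\tag{13}$$
tend to zero.

For a grid point $o\in[0,1/(4k))^2$, call the points $o+(a,j)/k$, with $a\le3q$ and $j\le p+1$, the *nodes*. Join adjacent nodes by segments, and mark points at spacing $w$ along each segment. All marked points are design points.

There are $\asymp n/k^2$ offsets $o$. A given design point is a node for at most one offset, and is marked for $O(1/(kw))$ offsets. Put $\Phi=\omega F$. Averaging over the offsets gives an $o$ for which
$$\sum_{\text{marked}}(\cos\Phi-\cos\omega f_0)^2\lesssim\frac kw\,\omega^4n^{-2\gamma}=o(w^4),\qquad\sum_{\text{nodes}}(\omega\hat F-\Phi)^2\lesssim k^2\omega^2n^{-2\eta}=o(1).$$

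Write $\langle t\rangle=\operatorname{dist}(t,2\pi\mathbb Z)=\arccos(\cos t)$. Fix a segment, and let $H$ be its label in (11). Along the segment, the function $\theta$ of (12) increases from $0$ to $2\pi H$. Since $\arccos$ is Hölder of order $1/2$,
$$\langle\Phi\rangle-\langle\theta\rangle=o(w)\text{ at the marked points},\qquad\langle\Phi\rangle-\langle\theta\rangle=o(1)\text{ on the segment}.\tag{14}$$
The second statement follows from the first, by (13), $|\Phi'|\le\omega n^b$ and $\theta'\lesssim k^2$.

**Step 4: the phase cannot turn back.** We claim that $\Phi'\ne0$ wherever $\pi/4\le\theta\le2\pi H-\pi/4$.

Suppose that $\Phi'$ vanishes at such a point. Take three consecutive marked points within distance $2w$ of it. By (5) and (13), $\Phi$ varies by $o(w)$ over these points. By (14), so does $\langle\theta\rangle$.

On the other hand, $\theta'\ge4k\min(\theta,2\pi H-\theta)\ge1$ there. So $\theta$ increases by at least $w$, and by $o(1)$, in each of the two steps. At most one step has a multiple of $\pi$ in its interior. In the other, $\langle\theta\rangle$ changes by at least $w$. This contradiction proves the claim.

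Let $H\ge1$. Choose points $y_0,\dots,y_{2H}$ along the segment with $\theta(y_l)=l\pi$, where $y_0$ and $y_{2H}$ are its ends. By (14), $\Phi(y_l)=\pi t_l+o(1)$ for integers $t_l\equiv l\bmod2$.

Between $y_l$ and $y_{l+1}$ the function $\langle\theta\rangle$ is monotone. If $|t_{l+1}-t_l|\ge3$, then $\langle\Phi\rangle$ would oscillate between $0$ and $\pi$ there, contradicting (14). Thus $|t_{l+1}-t_l|=1$.

Suppose that $t_{l-1}=t_{l+1}$. Then $\Phi$ takes the value $\pi(t_{l-1}+t_l)/2$ both in $(y_{l-1},y_l)$ and in $(y_l,y_{l+1})$. At these two points $\langle\theta\rangle=\pi/2+o(1)$. Rolle's theorem now contradicts the claim.

All increments of $t_l$ therefore have the same sign, and $|t_{2H}-t_0|=2H$. If $H=0$, then (14) shows that $\Phi$ stays near a single multiple of $2\pi$.

It follows that rounding $\omega\hat F/(2\pi)$ at the nodes gives an array satisfying (11). We try all offsets and accept only if one of them yields a verified solution. This procedure runs in polynomial time. It never accepts an unsolvable instance, and it accepts a solvable one with probability bounded away from zero. Hence NP = RP. ∎

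### B.2 Proof of Corollary 4

Put $\varepsilon=n^{-\alpha/(2\alpha+2)}$, so that $n\varepsilon^2=\varepsilon^{-2/\alpha}=R_n$. Take $\kappa$ so small that $L^2\le R_n$.

For $1\le\tau\le2$, the function $f_0(\cdot/\tau)$ has an extension with $H^{\alpha+1}$-norm $\lesssim L$. By (G1), (G3) and (6), the prior satisfies $\Pi(|f-f_0|^2\le R)\ge e^{-R}$ for a multiple $R$ of $R_n$.

By (6), (G2) and (G3), there are a constant $T$ and a set $B$ of functions on $[0,T]^2$ with the following properties:

- the event $\{\tau\le T,\ W\in B\}$ fails with probability at most $e^{-(c_0+3)R}$;
- $B$ can be covered by $e^{CR}$ uniform balls of radius $3\varepsilon$;
- the elements of $B$ have $C^2$-norm at most $C\sqrt R$.

Let $\Pi_1$ be the part of the prior coming from this event. Discretizing $\tau$ with mesh $\varepsilon/\sqrt R$ shows that $\Pi_1$ is carried by $e^{CR}$ uniform balls of radius $C\varepsilon$. Lemma 9(a) gives $J(\Pi_1)\le e^{CR}$.

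By Lemma 9(c), with probability tending to one a posterior draw satisfies
$$\|f\|_{C^2}\lesssim n^{1/(2\alpha+2)},\qquad\|\varphi(f)-\varphi(f_0)\|_n\lesssim d_n(f,f_0)\lesssim n^{-\alpha/(2\alpha+2)}.$$
This holds uniformly in $f_0$ and the design. The comparison of the two distances uses $|\varphi|\le1$.

Since $\alpha>5/2$, we can choose $b>1/(2\alpha+2)$ and $\gamma<\alpha/(2\alpha+2)$ with $\gamma>5b/2$. An $\eta$-approximation then meets the hypothesis of Theorem 3, with $s=2$ and success probability $1/2-o(1)$. ∎

### B.3 Proof of Corollary 5

The first statement is Theorem 2(i). For the second, we imitate each observation of model (3), with $\omega=1$, by a cluster of Cauchy observations.

Let that model have sample size $n_0$. With probability tending to one, all its responses satisfy $|Y|\le n_0$. Up to a constant, the log-likelihood of one observation is
$$U(t)=Y\cos t-\tfrac14\cos2t .$$
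Put $\rho(t)=\log(1+t^2)$. As improper integrals, $\int\sin(jy)\rho'(t-y)\,dy=-2\pi e^{-j}\cos(jt)$ for $j=1,2$. Hence the function
$$g(y)=-\frac1{2\pi}\Big(eY\sin y-\frac{e^2}4\sin2y\Big)$$
satisfies $g*\rho'=U$. The function $g$, its derivative and its periodic primitive are all $O(n_0)$.

Let $\Delta=n_0^{-4}$ and $T=(n_0^{14}+1/2)\Delta$. Take the responses
$$y_l=l\Delta+\Delta g(l\Delta),\qquad|l|\le n_0^{14}.$$
We have $|\rho'(t)|\lesssim(1+|t|)^{-1}$ and $|\rho''(t)|\lesssim(1+t^2)^{-1}$. Taylor's formula and the midpoint rule therefore give, uniformly in $t\in\mathbb R$,
$$-\sum_l\rho(t-y_l)=-\frac{I(t)}\Delta+\int_{-T}^Tg(y)\rho'(t-y)\,dy+O(\Delta n_0^2),\qquad I(t)=\int_{-T}^T\rho(t-y)\,dy .$$

Since $I'(t)=\rho(t+T)-\rho(t-T)$, we have $I(t)\ge I(0)$ for all $t$, and $I(t)-I(0)\lesssim t^2/T$ for $|t|\le T/2$. By partial integration, the integral involving $g$ is $O(n_0)$ for all $t$, and equals $U(t)+O(n_0/T)$ for $|t|\le T/2$.

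After adding the constant $I(0)/\Delta$, the log-likelihood of the cluster is thus at most $Cn_0$ everywhere. It equals $U(t)+O(n_0^{-2})$ for $|t|\le n_0^2$.

The new sample size is $n\asymp n_0^{15}$, and $|y_l|\le n$. Place the observations of each cluster at spacing $n^{-3}$, within distance $n^{-2}$ of the original design point. Compared with placing them all at that point, this changes the total log-likelihood by $O(\|f\|_{C^1}/n)$.

On the set $\{\|f\|_{C^1}\le n_0^2\}$ the two normalized log-likelihoods differ by $o(1)$, and both are $O(n_0^2)$. Off this set, both are at most $C(n_0^2+\|f\|_{C^1})$. The prior law of $\|f\|_{C^1}$ has a Gaussian tail, so both posteriors give the complement mass at most $\exp(Cn_0^2-cn_0^4)$. The two posteriors are therefore $o(1)$ apart in total variation.

Given an $\eta$-approximation of the Cauchy posterior, average its output within each cluster. With probability at least $1/2-o(1)$, the result is within $\|\cdot\|_{n_0}$-distance $n^{-\eta}+O(1/n)$ of a draw from the posterior in model (3). The proof of Corollary 4, with $\eta$ replaced by $\eta\wedge1$, now gives NP = RP. ∎

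## Appendix C. Technical lemmas

We use three standard facts; see also [6, Chapter 11].

- **(G1)** For a centred Gaussian law $\Gamma$ with RKHS $\mathbb H$, a symmetric set $B$ and $h\in\mathbb H$, we have $\Gamma(h+B)\ge e^{-\|h\|_{\mathbb H}^2/2}\,\Gamma(B)$.
- **(G2)** Suppose that a centred continuous Gaussian process on a cube satisfies $-\log P(\|W\|_\infty<\varepsilon)\le R$, with $R\ge1$. Then for every $C'$ there is a set of probability at least $1-e^{-C'R}$ that is covered by $e^{CR}$ uniform balls of radius $3\varepsilon$, where $C$ depends only on $C'$ [20, Theorem 2.1].
- **(G3)** On a bounded cube, a Matérn process of regularity $\alpha$ has RKHS $H^{\alpha+d/2}$, up to equivalence of norms, and $-\log P(\|W\|_\infty<\varepsilon)\lesssim\varepsilon^{-d/\alpha}$. Its paths belong to $C^s$ for $s<\alpha$ [21]. By Fernique's theorem, these Hölder norms have Gaussian tails.

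**Lemma 6 (reverse Hölder inequality).** *Let $\Lambda,K,K'$ be positive semidefinite matrices with $2K\preceq K'$. Let $\mathcal L>0$ be such that $u\mapsto\log\mathcal L(u)+u^T\Lambda u/2$ is convex. Then*
$$\int\mathcal L^2\,dN(0,K)\le\det(I+\Lambda K')\Big(\int\mathcal L\,dN(0,K')\Big)^2 .$$

*Proof.* Convexity gives
$$\mathcal L(u+v)\mathcal L(u-v)\ge\mathcal L(u)^2e^{-v^T\Lambda v}.$$
Let $U,V$ be independent $N(0,K'/2)$ vectors. As in the proof of Fernique's theorem, $U+V$ and $U-V$ are independent $N(0,K')$ vectors. Hence
$$\Big(\int\mathcal L\,dN(0,K')\Big)^2\ge\mathbb E\mathcal L(U)^2\;\mathbb Ee^{-V^T\Lambda V}=\mathbb E\mathcal L(U)^2\,\det(I+\Lambda K')^{-1/2}.$$
Next write $U=F+V'$, with independent $F\sim N(0,K)$ and $V'\sim N(0,K'/2-K)$. By the symmetry of $V'$ and the arithmetic–geometric mean inequality,
$$\mathbb E\mathcal L(U)^2\ge\mathbb E\,\mathcal L(F+V')\mathcal L(F-V')\ge\mathbb E\mathcal L(F)^2\,\det(I+\Lambda K')^{-1/2}.$$
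Combine the two bounds. ∎

The example $\mathcal L(u)=e^{yu}$, with $\Lambda=0$, shows that the factor two in the hypothesis cannot be lowered.

**Lemma 7.** *Every cube that can occur in Section 2.2 satisfies $\log\det(I+K_Q)\lesssim\lambda$. Under Assumption 1, also $\log\det(I+\Lambda K_Q)\lesssim\lambda$.*

*Proof.* First let $D$ be any nonnegative diagonal matrix with trace $\lesssim n_Q$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $D^{1/2}K_QD^{1/2}$. They are at most $n^C$, because $\ell_Q\ge n^{-A}/2$.

Divide $Q$ into $2^{jd}$ equal cubes, and let $P_j$ be the $L_2$-projection onto piecewise polynomials of degree below $r$. Its rank is $C_02^{jd}$. By the Sobolev embedding and the Bramble–Hilbert lemma,
$$|h(x)-P_jh(x)|\lesssim(\ell_Q2^{-j})^\alpha\|h\|_{H^r},\qquad x\in Q .$$
The standard deviation of a linear functional of $W$ is its norm on the RKHS. Also, $P_j$ reproduces the polynomial part of $G$. Thus
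$$\mathbb E(G-P_jG)(x)^2\lesssim(\ell_Q2^{-j})^{2\alpha}.$$

By the optimality of principal components and (1),
$$\sum_{l>C_02^{jd}}\kappa_l\lesssim n_Qa_Q^2(\ell_Q2^{-j})^{2\alpha}\le\lambda^{1+2\alpha/d}2^{-2\alpha j}.$$
Hence $\kappa_l\lesssim(\lambda/l)^{1+2\alpha/d}$ for $l\ge2C_0$, and
$$\log\det(I+DK_Q)\lesssim\log n+\lambda\int_0^\infty\log(1+Cx^{-1-2\alpha/d})\,dx\lesssim\lambda .$$

This covers $D=I$, and also $D=\Lambda$ when $n_Q\ge\lambda$. When $n_Q<\lambda$, use
$$\det(I+\Lambda K_Q)\le\det(I+\Lambda)\det(I+K_Q),\qquad\log\det(I+\Lambda)\le\sum_{x_i\in Q}\Lambda_i\le2A\lambda .\qquad∎$$

**Lemma 8.** *Let $\|f_0\|_{C^\beta}\le L\le n$ with $0<\beta\le r$, and put $\sigma=\ell_Q\lambda^{-1/d}$. Suppose that $n_Q\le1$ or $n_QL^2\sigma^{2\beta}\le\lambda$. Then there is an element $h$ of the RKHS of $\Gamma_Q$, of squared norm $\lesssim\lambda$, with $\sum_{x_i\in Q}(h-f_0)(x_i)^2\lesssim\lambda$.*

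*Proof.* Since $a_Qn^2\ge n$, a polynomial of degree below $r$ with coefficients $O(L)$ has RKHS norm $O(1)$. For $n_Q\le1$ a constant function therefore suffices.

Otherwise, extend $f_0$ to $\mathbb R^d$ with comparable norm. Let $f_\sigma$ be its convolution, at bandwidth $\sigma$, with a smooth compactly supported kernel that reproduces polynomials of degree $r$. Then $\|f_\sigma-f_0\|_\infty\lesssim L\sigma^\beta$.

Let $P$ be the Taylor polynomial of $f_0$ at the centre of $Q$, of the largest degree strictly below $\beta$. On the concentric cube of side $2\ell_Q$, the derivatives of $f_\sigma-P$ of order $j$ are $O(L\ell_Q^{\beta-j})$ for $j<\beta$, and $O(L\sigma^{\beta-j})$ for $\beta\le j\le r$. Since $\sigma\le\ell_Q$, both bounds are $O(L\sigma^{\beta-r}\ell_Q^{r-j})$.

Let $\chi$ be a smooth cutoff at scale $\ell_Q$, equal to one on $Q$ and supported in the larger cube. By Leibniz's rule and (1),
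$$a_Q^{-2}\|\chi(f_\sigma-P)\|_{H^r}^2\lesssim a_Q^{-2}\ell_Q^dL^2\sigma^{2\beta-2r}=n_QL^2\sigma^{2\beta}\le\lambda .$$
Take $h=P+\chi(f_\sigma-P)$, which equals $f_\sigma$ on $Q$. ∎

For the last lemma, let $p_f$ be the joint density of the data, and put $p_0=p_{f_0}$. For a finite measure $\nu$ on $\mathbb R^n$, define
$$J(\nu)=\mathbb E_0\Big(\int e^{nd_n(f,f_0)^2/4}\,\frac{p_f}{p_0}\,d\nu(f)\Big)^{1/2}.$$
This functional is countably subadditive, and $J(c\nu)=\sqrt c\,J(\nu)$.

**Lemma 9.** *Under Assumption 2 the following hold.*

*(a) For a probability measure $\nu$ and $u\in\mathbb R^n$, we have $J(\nu)\le\big(\int e^{2c_0|f-u|^2}d\nu\big)^{1/4}$.*

*(b) $J(N(0,K))\le\det(I+K)^C$, where $C$ depends only on $c_0$.*

*(c) Let $\Pi=\Pi_1+\Pi_2$ be a prior with $\Pi(|f-f_0|^2\le R)\ge e^{-R}$. Suppose that $J(\Pi_1)\le e^{C_1R}$, and that $\Pi_2$ has mass at most $e^{-(c_0+3)R}$. Then the expected posterior weight of $\Pi_2$ is at most $e^{-R}$. Moreover, for a constant $M=M(c_0,C_1)$,*
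$$\mathbb E_0\Pi\big(nd_n(f,f_0)^2>MR\mid Y\big)\le2e^{-R}.$$

*Proof.* (a) The squared Hellinger distance is bounded by the Kullback–Leibler divergence, and hence by $\log\int p_{i,s}^2/p_{i,t}$. Therefore
$$nd_n(f,f_0)^2\le2nd_n(u,f_0)^2+2c_0|f-u|^2 .$$
Put $\bar p=\int e^{c_0|f-u|^2/2}p_f\,d\nu$. Then $J(\nu)\le e^{nd_n(u,f_0)^2/4}\int\sqrt{\bar p\,p_0}$. Hölder's inequality gives
$$\int\sqrt{\bar p\,p_0}\le\Big(\int\frac{\bar p^2}{p_u}\Big)^{1/4}\Big(\int\sqrt{p_up_0}\Big)^{1/2}.$$
By Jensen's inequality and Assumption 2, the first integral on the right is at most $\int e^{2c_0|f-u|^2}d\nu$. The second is at most $e^{-nd_n(u,f_0)^2/2}$. The exponential factors cancel.

(b) Work in an orthonormal eigenbasis of $K$, and partition $\mathbb R^n$ into unit cubes centred at the integer vectors $u$. Apply (a) to the conditional law on each cube, and use subadditivity. The resulting sum factorizes over the coordinates. A coordinate $\xi\sim N(0,v)$ contributes at most
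$$\mathbb E\big[e^{2c_0\xi^2}\,\big|\,|\xi|\le\tfrac12\big]^{1/4}+e^{c_0/8}\sum_{j\ne0}e^{-(|j|-1/2)^2/(4v)}\le1+Cv\le(1+v)^C .$$
Here we used $\mathbb E[\xi^2\mid|\xi|\le1/2]\le v$ and $e^{-x}\le1/x$. A coordinate with $v=0$ contributes one.

(c) Let $Z=\int(p_f/p_0)\,d\Pi$. For any set $B$ of positive prior mass, Jensen's inequality and Assumption 2 give
$$\mathbb E_0Z^{-1}\le\Pi(B)^{-1}\sup_{f\in B}e^{c_0|f-f_0|^2}.\tag{15}$$
Thus $\mathbb E_0Z^{-1}\le e^{(c_0+1)R}$.

A probability is bounded by its square root. By the Cauchy–Schwarz inequality, the expected posterior weight of $\Pi_2$ is therefore at most $(e^{-(c_0+3)R}\,\mathbb E_0Z^{-1})^{1/2}\le e^{-R}$.

Let $X$ be the integral of $p_f/p_0$ with respect to $\Pi_1$ over the set $\{nd_n(f,f_0)^2>MR\}$. Then $\mathbb E_0X^{1/2}\le e^{-MR/8}J(\Pi_1)$. Since $X/Z\le1$, Hölder's inequality gives
$$\mathbb E_0\frac XZ\le\mathbb E_0\Big(\frac XZ\Big)^{1/3}\le\big(\mathbb E_0X^{1/2}\big)^{2/3}\big(\mathbb E_0Z^{-1}\big)^{1/3}\le e^{-R}$$
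for $M$ large enough. ∎
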